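# A Polynomial-Time Algorithm for Learning Sided Latent-Variable PCFGs with Pivots from Unparsed Sentences

Claude

*Autonomous unpublished manuscript*

## Abstract

The pivot algorithm of Cohen and Collins (2014) learns a latent-variable PCFG from parse trees. We show how to do without the trees when the grammar is *sided*, meaning that each state occurs only as a left child or only as a right child. We assume that each state has a frequent pivot phrase, built by joining left phrases to right phrases; that given features of the surrounding words distinguish the states; and that each state occurs with noticeable frequency at its own edge of the sentence. The rule probabilities and the distribution over labeled trees are then recovered from raw sentences, with time and sample size polynomial in the parameters of these assumptions. Ambiguity and depth of recursion need not be bounded. For one-word pivots we replace the edge assumption by a necessary and sufficient condition for identifiability. If the pivot assumption is weakened to a rank condition, the distribution over bracketed sentences remains learnable, with signed weights.

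## 1 Introduction

A latent-variable PCFG (L-PCFG) refines each non-terminal of a grammar with a hidden state (Matsuzaki et al., 2005; Petrov et al., 2006). Cohen et al. (2012) estimate such a grammar up to a linear transform. Cohen and Collins (2014) recover the parameters themselves, in the limit of infinite data, when each state has "pivot" features that occur with no other state. Both methods need a treebank, because their statistics are collected at constituents. In raw text a substring may cross constituent boundaries, and these occurrences destroy the low-rank structure that the methods use.

We describe an algorithm that recovers the parameters from unparsed sentences. It applies to *sided* grammars, in which a state determines whether its node is a left or a right child. There are two main ideas:

1) *Some constituents can be found without parsing.* A left child immediately followed by a right child must be its sibling, whatever the rest of the tree looks like. Sides can in turn be detected at the edges of sentences. This gives a bottom-up rule: join a constituent that almost never ends a sentence to one that almost never begins a sentence.

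2) *These constituents determine the whole grammar.* Most sentences may remain highly ambiguous. However, the contexts of a left pivot followed by a right pivot are a mixture of the contexts of its possible parents. One linear program for each pair of pivots gives the rules, up to scale factors that can be removed stably.

Theorem 1 gives polynomial time and sample bounds under three assumptions: pivots, distinguishable contexts, and occurrence at sentence edges. The learner is not told the states, their sides, their pivots, or which rules exist.

We then relax two of the assumptions in turn. For one-word pivots and linearly independent contexts, theorem 2 describes all sided grammars with a given sentence distribution. Theorem 3 learns a canonical one without the edge assumption, in time polynomial in an inverse margin. Theorem 4 keeps the edge assumption but replaces pivots by a rank condition. It is a raw-text counterpart of spectral learning.

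## 2 Related Work

Some assumptions are unavoidable, since even finite-state distributions can encode noisy parity (Kearns et al., 1994). Hsu et al. (2012) study identifiability of parsing models from sentences, and give moment estimators for restricted models in which the shape of the tree is drawn independently of the states. Bailly et al. (2013) cast grammar induction as matrix completion, without a polynomial guarantee. Clark (2006) PAC-learns a class of unambiguous grammars. Parley et al. (2026) and Korchinski et al. (2026) study random grammars of uniform depth.

The closest work is that of Clark and Fijalkow (2020). They give a consistent estimator from strings when every non-terminal emits a word of its own and the grammar meets further restrictions on ambiguity. They do not give polynomial bounds. We take from them the idea of comparing the contexts of a pair of anchors with those of single anchors, and then renormalizing the resulting bottom-up weights. Our assumptions are incomparable with theirs. We need sides, but we do not need unambiguous witnesses for the rules, and our phrasal states need not emit words.

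Our selection of pivots is the "robust loner" method of Arora et al. (2012). Renormalization of weighted grammars is standard (Chi, 1999). Locating constituents from local left/right information is familiar from precedence parsing (Wirth and Weber, 1966) and tetra-tagging (Kitaev and Klein, 2020). Sentence boundaries have been used as heuristic cues in unsupervised parsing (Hänig, 2010; Ponvert et al., 2011).

## 3 Background

### 3.1 Sided L-PCFGs: Basic Definitions

Without a treebank, both the non-terminal $a$ and its annotation $h$ are hidden. We call the pair $(a,h)$ a *state*.

A *sided grammar* has a set $\mathcal N$ of $m$ states, partitioned into left states $\mathcal L$ and right states $\mathcal R$. It also has a start symbol $S\notin\mathcal N$ and a vocabulary of $n$ words. The rules are:

- $A\to B\,C$ with probability $t(A\to BC)$, for $A\in\mathcal N\cup\{S\}$, $B\in\mathcal L$, $C\in\mathcal R$;
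- $A\to w$ with probability $q(A\to w)$, for $A\in\mathcal N$ and a word $w$.

The probabilities for each left-hand side sum to one, and any of them may be zero. A root distribution $\pi$ is represented by setting $t(S\to BC)=\sum_A\pi(A)t(A\to BC)$. It is this mixture that we estimate.

We assume that trees are almost surely finite and that the expected sentence length is at most $\ell$. A tree with $k\ge2$ words has $2k-1$ nodes, all with different spans. An occurrence of a string is a *constituent* if it is the span of a node.

**Lemma 1.** *If the span of a left child ends immediately before the span of a right child begins, the two nodes are siblings.*

*Proof:* Let $z$ be their lowest common ancestor. The first node lies on the rightmost path descending from the left child of $z$. Every node on that path except the top one is a right child, so the first node is the left child of $z$. The argument for the second node is symmetric. □

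### 3.2 Definition of the Counts

The *context* of an occurrence of $u$ in a sentence $lur$ is the pair $(l,r)$. The occurrence is *proper* if $lr$ is nonempty. We are given an efficiently computable function $\rho$ from nonempty contexts to $\{1,\dots,d\}$. For example, $\rho$ might return the neighboring words. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

The following quantities are observable:

- $P(u)$ is the probability of the sentence $u$.
- $a(u)$ and $b(u)$ are the probabilities that $u$ is a proper prefix and a proper suffix of the sentence.
- $c(u)\in\mathbb R^d$ has as its $g$th entry the expected number of proper occurrences of $u$ whose context has feature $g$. Note that $\|c(u)\|\le\ell$.

The following quantities are hidden:

- $I_A(u)$ is the probability that $A$ derives $u$.
- $N_A$ is the expected number of nodes labeled $A$.
- $N_A\Omega_{g,A}$ is the expected number of those nodes whose context has feature $g$. The columns $\omega_A$ of $\Omega$ are probability vectors.
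- $E_A$ is the expected number of $A$-nodes that begin the sentence if $A\in\mathcal L$, or end it if $A\in\mathcal R$.
- $\kappa(u)$ is the expected number of proper occurrences of $u$ that are not constituents.

Given the label of a node, the subtree below it is independent of the rest of the tree. Hence

$$\Big\|c(u)-\sum_A N_AI_A(u)\,\omega_A\Big\|=\kappa(u),\tag{1}$$

$$a(u)\ge\sum_{A\in\mathcal L}E_AI_A(u),\qquad b(u)\ge\sum_{A\in\mathcal R}E_AI_A(u).\tag{2}$$

A left child never ends the sentence, and a right child never begins it.

## 4 The Learning Algorithm for Sided L-PCFGs

### 4.1 Forced Strings, and the Assumptions

**Definition 1.** A string is *left* if every state that derives it is in $\mathcal L$, and *right* if every such state is in $\mathcal R$. Every word is *forced*. If $u$ is forced and left, and $v$ is forced and right, then $uv$ is forced. A *pivot* for $A$ is a forced string derived by $A$ and by no other state.

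By lemma 1 and induction, every occurrence of a forced string is a constituent. In a toy grammar of English, *he*, *of* and *saw* might be left and *him* right. Then *of him* and *saw him* are forced, and could be pivots for a prepositional-phrase state and a verb-phrase state.

Let $\alpha,\sigma,\beta\in(0,1]$.

**Assumption 1 (Pivots).** *Each state $A$ has a pivot $u_A$ such that, with probability at least $\alpha$, the tree contains an $A$-node with yield $u_A$.*

**Assumption 2 (Distinguishable Contexts).** *$\|\Omega x\|\ge\sigma\|x\|$ for all $x\in\mathbb R^m$.*

**Assumption 3 (Edges).** *$E_A\ge\beta N_A$ for each state $A$.*

Assumption 2 is weaker than the existence of outside pivots. It holds whenever each state has a feature of probability at least $\sigma$ that occurs with no other state.

Assumption 3 holds if every phrase can stand alone, as in titles and short answers. Suppose that $\pi(A)\ge\pi_0$ for each state with a binary rule. Then $t(A\to BC)\le t(S\to BC)/\pi_0$. For $B\in\mathcal L$ this gives $N_B\le(2\ell/\pi_0)\sum_Ct(S\to BC)\le(2\ell/\pi_0)E_B$, and right states are symmetric.

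The assumptions allow unbounded ambiguity. For an example, let $|\mathcal L|=|\mathcal R|$ and make all binary rules positive, with total probability below $1/2$ at each state. Let the matrix $t(S\to BC)$ be invertible. Give each state a word of its own, and add a word $w$ shared by all states. If $\rho$ reports one-word contexts exactly, the assumptions hold for some positive $\alpha,\sigma,\beta$. Yet every bracketing of $w^k$ has positive probability.

Any PCFG can be made sided by making two copies of each state. The real restriction is that the copies then need different pivots, as with *he* and *him*.

### 4.2 The Learning Algorithm

Figure 1 gives the algorithm. Its only numerical input is an integer

$$T\ \ge\ \max\{100,\ n,\ d,\ 2\ell/\alpha,\ 1/\sigma,\ 1/\beta,\ 1/\epsilon\},\tag{3}$$

where $\epsilon$ is the desired accuracy.

---

**Input:** $M$ independent sentences, the function $\rho$, and $T$. Set $\eta=T^{-21}$, $\xi=T^{-17}$, $\zeta=T^{-13}$ and $\theta=T^{-4}$.

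**Step 0 (counts).** Compute sample averages $\hat c,\hat a,\hat b,\hat P$ for strings of length at most $2T$. Call $u$ *frequent* if $|u|\le T$ and $\|\hat c(u)\|\ge2/T$.

**Step 1 (constituents).** Let $U$ be the set of frequent words. Repeatedly add any frequent string $uv$ with $u,v\in U$, $\hat b(u)\le\eta$ and $\hat a(v)\le\eta$.

**Step 2 (states).** For $u\in U$ let $p_u=\hat c(u)/\|\hat c(u)\|$. Call $u$ *extreme* if $p_u$ is at distance more than $2\xi$ from the convex hull of
$$\{p_v: v\in U,\ \|p_v-p_u\|>6T\xi\}.$$
The distance to the empty set is infinite. Choose a maximal set of extreme strings whose vectors are pairwise more than $1/T$ apart. Create one state $A$ for each chosen string $v_A$. Let $\hat\Omega$ have columns $p_{v_A}$, and let $\hat c_A=\|\hat c(v_A)\|$.

**Step 3 (sides).** Declare $A$ left if $\hat a(v_A)>\hat b(v_A)$, and right otherwise.

**Step 4 (weights).** Let $\hat y(u)$ minimize $\|\hat\Omega y-\hat c(u)\|$ over $y\ge0$. For all states $A$, left states $B$, right states $C$ and words $w$, set
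$$W(A\to BC)=\frac{\hat y_A(v_Bv_C)}{\hat c_A},\qquad W(A\to w)=\frac{\hat y_A(w)}{\hat c_A},\qquad W(S\to BC)=\hat P(v_Bv_C).$$

**Step 5 (normalization).** Starting from $z=0$, perform $T^2$ simultaneous updates
$$z_A\leftarrow\sum_wW(A\to w)+\sum_{B,C}W(A\to BC)z_Bz_C,$$
rounding down to a multiple of $\theta$ each time. Abort if some $z_A$ exceeds $2T^2$.

**Output:** For each left-hand side $A$, including $S$, rule probabilities proportional to $W(A\to BC)z_Bz_C$ and $W(A\to w)$.

*Figure 1: The learning algorithm for unparsed sentences.*

---

**Theorem 1.** *Suppose that a sided grammar satisfies assumptions 1–3, that $T$ satisfies Eq. 3, and that $M\ge T^{48}/\delta$. The algorithm runs in time polynomial in $T$ and the total length of the sample. With probability at least $1-\delta$ it returns a sided grammar with exactly $m$ states such that, after renaming the states:*

1. *every state has the correct side;*
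2. *the rule distribution of every symbol has $\ell_1$ error at most $\epsilon$;*
3. *the distribution over labeled trees is within total variation distance $\epsilon$ of the true one.*

*Proof:* The set $U$ consists of substrings of the sample, steps 2 and 4 solve linear programs, and step 5 uses numbers of bounded size. This gives the running time.

Since $\ell\ge2$, $N_A\ge\alpha$ and $\sum_AN_A\le2\ell$, we have $\alpha\ge4/T$, $\ell\le T/2$, $m\le T$ and $N_A\le T$. Markov's inequality gives $|u_A|\le\ell/\alpha\le T$.

By lemma 4 (section 6), with probability at least $1-\delta$,

$$\|\hat c(u)-c(u)\|,\ |\hat a(u)-a(u)|,\ |\hat b(u)-b(u)|,\ |\hat P(u)-P(u)|\ \le\ \eta\quad\text{whenever }|u|\le2T.\tag{4}$$

Assume this event. Call a proper occurrence of $v_A$ *wrong* if it is not the span of an $A$-node. Lemmas 2 and 3 (section 5) show that step 2 chooses exactly one string $v_A$ for each true state $A$, and that

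$$\|p_{v_A}-\omega_A\|\le\zeta,\qquad\mathbf E[\text{number of wrong occurrences of }v_A]\le\zeta.\tag{5}$$

Write $x_A=I_A(v_A)$ and $x_S=1$. Then $|\hat c_A-N_Ax_A|\le2\zeta$. Since $\hat c_A\ge2/T$, it follows that $N_Ax_A\ge1/T$ and $x_A\ge T^{-2}$.

*Sides.* If $A\in\mathcal L$, then Eq. 2 and assumption 3 give $a(v_A)\ge\beta N_Ax_A\ge T^{-2}$. Every proper suffix occurrence of $v_A$ is wrong, so $b(v_A)\le\zeta$. Step 3 therefore declares $A$ left. Right states are symmetric.

*Weights.* Fix $B\in\mathcal L$ and $C\in\mathcal R$. The expected number of occurrences of $v_Bv_C$ in which either part is wrong is at most $2\zeta$. In every other occurrence the two parts are siblings labeled $B$ and $C$, by lemma 1. Their parent is the root exactly when the occurrence is not proper. Hence

$$\Big\|c(v_Bv_C)-\sum_AN_A\,t(A\to BC)\,x_Bx_C\,\omega_A\Big\|\le2\zeta,\qquad|P(v_Bv_C)-t(S\to BC)x_Bx_C|\le2\zeta.\tag{6}$$

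For $u=v_Bv_C$ put $y_A=N_At(A\to BC)x_Bx_C$. For a word $u=w$ put $y_A=N_Aq(A\to w)$, so that $c(w)=\Omega y$ exactly. In both cases $\|y\|\le\|c(u)\|\le T/2$, and therefore

$$\|\hat\Omega y-\hat c(u)\|\le\zeta T/2+2\zeta+\eta\le T\zeta.\tag{7}$$

The minimizer $\hat y$ satisfies the same bound. Also, $\|\hat\Omega x\|\ge(1/T-\zeta)\|x\|\ge\|x\|/(2T)$ for every vector $x$. Thus $\|\hat y-y\|\le4T^2\zeta$, and

$$\Big|\frac{\hat y_A}{\hat c_A}-\frac{y_A}{N_Ax_A}\Big|\le\frac{4T^2\zeta}{2/T}+\frac{(T/2)\,2\zeta}{(2/T)(1/T)}\le3T^3\zeta.$$

Define rescaled weights

$$\tilde p(A\to BC)=\frac{x_A}{x_Bx_C}W(A\to BC),\qquad\tilde p(A\to w)=x_AW(A\to w).\tag{8}$$

Each is within $3T^7\zeta$ of the true rule probability. For the rules of $S$ this follows from the second part of Eq. 6. A symbol has at most $m^2/4+n\le T^2/3$ rules, so its rescaled weights have total error at most $T^9\zeta=\theta$. Lemma 5 (section 6) now gives claims 2 and 3. □

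**Remark: neither sides nor edges can simply be dropped.** Let states $A,B,C$ emit only the words $\mathsf a,\mathsf b,\mathsf c$ respectively. For $\tau\in[0,1]$ take

$$t(S\to XC)=\tfrac{1+\tau}3,\quad t(X\to AB)=\tfrac{\tau}{1+\tau},\quad t(S\to AY)=\tfrac{2-\tau}3,\quad t(Y\to BC)=\tfrac{1-\tau}{2-\tau},$$

and let $X$ and $Y$ emit $\mathsf x$ and $\mathsf y$ with their remaining probability. The sentences $\mathsf{xc}$, $\mathsf{ay}$ and $\mathsf{abc}$ each have probability $1/3$, for every $\tau$.

For $\tau=0$ and $\tau=1$ the grammar is sided and satisfies assumptions 1 and 2, with $\rho$ reporting the whole context. The two grammars bracket $\mathsf{abc}$ differently. Assumption 3 fails only at $B$.

Now add the rule $S\to BB$ with probability $1/4$, scaling the other rules of $S$ accordingly. Every state then appears at the edge of each side that it uses. However, $B$ is no longer sided, and $\tau$ remains unidentifiable.

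## 5 Finding Constituents and Pivots

### 5.1 Finding Constituents

Step 1 may accept a string that is only approximately left or right. The next lemma shows that the resulting errors accumulate additively.

**Lemma 2.** *Suppose that assumption 3 holds, and that Eq. 4 holds for the threshold $\eta\le1/T$ used in step 1. Then:*

1. *$U$ contains every forced string $u$ with $|u|\le T$ and $\|c(u)\|\ge4/T$.*
2. *If $u\in U$ and $\hat b(u)\le\eta$, then $\sum_{A\in\mathcal R}N_AI_A(u)\le2T\eta$. The same holds with $\hat a$ and $\mathcal L$.*
3. *Every $u\in U$ has $\kappa(u)\le4T^2\eta$.*

*Proof:* For claim 1, such a string is frequent, which settles the case of a word. Otherwise it has the form $uv$ with $u$ forced and left, and $v$ forced and right. Both parts occur at least as often as $uv$, so both are in $U$ by induction. Every proper occurrence of $u$ is a left child, so $b(u)=0$. Similarly $a(v)=0$. Hence $uv$ is added.

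For claim 2, assumption 3 and Eq. 2 bound the sum by $b(u)/\beta\le2T\eta$.

For claim 3, suppose that $uv$ is added by joining $u$ and $v$. By lemma 1, an occurrence of $uv$ is a constituent unless one part is not a constituent, the first part is a right child, or the second part is a left child. Claim 2 gives

$$\kappa(uv)\le\kappa(u)+\kappa(v)+4T\eta.$$

Words have $\kappa=0$, so $\kappa(u)\le4(|u|-1)T\eta$ by induction. □

### 5.2 Selecting Pivots

**Lemma 3.** *Suppose that assumptions 1 and 2 and Eq. 4 hold. Suppose also that $U$ is a set of frequent strings that contains every $u_A$, and that $\kappa\le4T^2\eta$ on $U$. Then step 2 chooses exactly one string for each state, and Eq. 5 holds.*

*Proof:* For $u\in U$ let $y_A(u)=N_AI_A(u)$. By Eq. 1, $\|\hat c(u)-\Omega y(u)\|\le5T^2\eta$. In particular $y(u)\neq0$, and we can define the probability vector $\lambda_u=y(u)/\|y(u)\|$. For nonzero vectors,

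$$\Big\|\frac f{\|f\|}-\frac g{\|g\|}\Big\|\le\frac{2\|f-g\|}{\|f\|}.\tag{9}$$

Hence $\|p_u-\Omega\lambda_u\|\le5T^3\eta\le\xi$. For a pivot $u_A$, the vector $\lambda_{u_A}$ is the unit vector $e_A$.

*Each $u_A$ is extreme.* If $\|p_v-p_{u_A}\|>6T\xi$, then

$$2(1-\lambda_v(A))=\|\lambda_v-e_A\|\ge\|\Omega(\lambda_v-e_A)\|>4T\xi.$$

The left side is affine in $\lambda_v$, so every convex combination $\lambda$ of such vectors also has $\|\lambda-e_A\|>4T\xi$. Assumption 2 gives $\|\Omega(\lambda-e_A)\|>4\xi$. The corresponding combination of the $p_v$ is therefore more than $2\xi$ from $p_{u_A}$.

*Each extreme string is near a pivot.* We have $\|p_u-\sum_A\lambda_u(A)p_{u_A}\|\le2\xi$. If $u$ is extreme, some $p_{u_A}$ must therefore be within $6T\xi$ of $p_u$. This gives $\|p_u-\omega_A\|\le7T\xi\le\zeta$.

Distinct columns of $\Omega$ are at least $2/T$ apart, and $14T\xi<1/T$. The extreme strings thus form $m$ nonempty groups, with distances below $1/T$ within groups and above $1/T$ between groups. Step 2 chooses one string from each.

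Finally, assumption 2 gives $\|\lambda_{v_A}-e_A\|\le T(7T\xi+\xi)\le8T^2\xi$. The expected number of wrong occurrences of $v_A$ is

$$\kappa(v_A)+\|y(v_A)\|\,(1-\lambda_{v_A}(A))\le4T^2\eta+2T^3\xi\le\zeta.\qquad\square$$

## 6 Additional Details of the Algorithm

In this section we use only the fact that each state appears in a tree with probability at least $\alpha$.

Let $\nu_A$ be the expected number of nodes in a tree grown from $A$. The subtree at the first $A$-node in breadth-first order is distributed as such a tree. The expected yield length from $A$ is therefore at most $\ell/\alpha\le T/2$. For every symbol $A$, including $S$, it follows that

$$1\le\nu_A\le T,\qquad\nu_A=1+(J\nu)_A,\qquad\text{where }(Jv)_A=\sum_{B,C}t(A\to BC)(v_B+v_C).$$

### 6.1 Sampling Error

**Lemma 4.** *For any $\eta>0$, if $M\ge4T^5/(\eta^2\delta)$, then Eq. 4 holds with probability at least $1-\delta$.*

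*Proof:* Let $K$ be the sentence length. Count each pair of words at its lowest common ancestor. Then $K^2$ equals $K$ plus twice the sum, over binary nodes, of the product of the two children's yield lengths. These lengths are independent given the children's labels. Thus $\mathbf EK^2\le\ell+2\ell(T/2)^2\le T^3$.

Collect the contributions of one sentence to all the statistics in Eq. 4 into a single vector. For each string length, the entries contributing to $\hat c$ sum to at most $K$. The squared Euclidean norm of the vector is therefore at most $2TK^2+4T+1\le4TK^2$.

The sample mean has expected squared Euclidean error at most $4T^4/M$. By Markov's inequality, its Euclidean error is at most $\eta/\sqrt d$ with probability at least $1-\delta$. The Cauchy–Schwarz inequality gives Eq. 4. □

### 6.2 Recovery of Normalized Probabilities

**Lemma 5.** *Suppose that $W\ge0$, that $T^{-2}\le x_A\le1$ and $x_S=1$, and that for each symbol the weights $\tilde p$ of Eq. 8 are within $\theta$ of the true probabilities in $\ell_1$ norm. Then the algorithm returns a PCFG of finite expected size. Its rule distributions have $\ell_1$ error at most $T^{-2}$, and its tree distribution has total variation error at most $1/T$. Moreover, the total $\tilde p$-weight of finite trees from $S$ is at most $1+10\theta T$.*

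*Proof:* Let $y^h_A=x_Az_A$ after $h$ updates, and define the monotone map

$$f(y)_A=\sum_wq(A\to w)+\sum_{B,C}t(A\to BC)y_By_C.$$

While $0\le y^h\le2$, each coordinate of $y^{h+1}$ is within $5\theta$ of $f(y^h)$. The errors in the weights contribute $4\theta$, and rounding contributes $\theta$.

For an upper bound, note that

$$f(1+10\theta\nu)_A\le1+10\theta(\nu_A-1)+100\theta^2T^2\le1+10\theta\nu_A-5\theta.$$

By induction, $y^h\le1+10\theta\nu\le2$, so the algorithm does not abort. The same induction applies without rounding, and at $S$. The unrounded iterates increase to the total weights of finite trees, which proves the last claim of the lemma.

For a lower bound, let $e^h=\max(1-y^h,0)$. Since $y^h_By^h_C\ge1-e^h_B-e^h_C$, we have $e^{h+1}\le Je^h+5\theta$. Using $J\nu=\nu-1\le(1-1/T)\nu$, induction gives

$$e^h\le\big((1-1/T)^h+5\theta\big)\nu.$$

After $T^2$ updates, every $y_A$ is thus within $10\theta T$ of $1$.

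The output probabilities are proportional to $\tilde p(A\to BC)y_By_C$ and $\tilde p(A\to w)$. This vector is within $4\theta+30\theta T\le34\theta T$ of the true rule distribution. By Eq. 9, the error after normalization is at most $68\theta T\le T^{-2}$.

The operator $\hat J$ of the output grammar satisfies $\hat J\nu\le\nu-1+2/T\le\nu-1/2$, so its expected tree sizes are at most $2\nu$. Finally, generate trees from the two grammars together, coupling the choices of rules optimally. The probability of any disagreement is at most $\nu_ST^{-2}/2\le1/T$. □

## 7 Learning without the Edge Assumption

### 7.1 A Characterization of Identifiability

Let $\mathcal C$ be the class of sided grammars with two properties. First, each state $A$ has a one-word pivot $w_A$. Second, the functions $\phi_A(l,r)=P(lw_Ar)$ on nonempty contexts are linearly independent. Independence follows from assumptions 1 and 2, because $c(w_A)$ is a linear image of $\phi_A$ and a positive multiple of $\omega_A$.

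Fix $G\in\mathcal C$. Draw an arc from $B$ to $C$ if the function $(l,r)\mapsto P(lw_Bw_Cr)$ on nonempty contexts is *not* a nonnegative combination of the $\phi_A$. Call $A$ *initial* if $a(w_A)>0$, and *final* if $b(w_A)>0$. A set of states is *admissible* if it contains every initial state, contains no final state, and has no arc leaving it.

**Theorem 2.** *Up to renaming of states, the grammars in $\mathcal C$ with the same sentence distribution as $G$ correspond one-to-one to the admissible sets, each grammar corresponding to its set of left states. Distinct such grammars have distinct distributions over bracketed sentences. In particular, $G$ is identifiable within $\mathcal C$ if and only if every state is reachable from an initial state or can reach a final state.*

*Proof:* Write $q_A=q(A\to w_A)$ and $q_S=1$. Define

$$W(A\to w)=q(A\to w)/q_A,\qquad W(A\to BC)=t(A\to BC)q_Bq_C/q_A.$$

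For $B\in\mathcal L$, $C\in\mathcal R$ and nonempty contexts, lemma 1 gives

$$P(lwr)=\sum_AW(A\to w)\,P(lw_Ar),\tag{10}$$

$$P(lw_Bw_Cr)=\sum_AW(A\to BC)\,P(lw_Ar),\qquad P(w_Bw_C)=W(S\to BC).\tag{11}$$

*A grammar is determined by its left states.* By Eq. 10, the functions $P(\cdot\,w\,\cdot)$ generate a cone whose extreme rays are spanned by the $\phi_A$. A word is a pivot for $A$ exactly when its function is a positive multiple of $\phi_A$. Thus $P$ determines the states and their pivot words, and hence the graph.

By Eq. 11, $\mathcal L$ is admissible. By linear independence, $P$ and $\mathcal L$ determine $W$. The $W$-weight of a tree from $A$ is its probability divided by $q_A$, so these weights sum to $1/q_A$. Therefore $W$ determines the grammar.

*Every admissible set occurs.* Let $X$ be admissible. Keep the lexical weights, which satisfy $W(A\to w_B)=1$ if $A=B$, and $0$ otherwise. For $B\in X$ and $C\notin X$, use Eq. 11 to define binary weights. Nonnegative weights exist because there is no arc from $B$ to $C$. Let $F(s)$ be the total weight of the trees with yield $s$ in this weighted sided grammar.

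Both $F$ and $P$ satisfy Eqs. 10 and 11. For $F$ this is again lemma 1. By Eq. 10, it suffices to compare them on strings of pivots. Both vanish on single words, and on strings whose first state is outside $X$ or whose last state is in $X$. Any other string of pivots contains an adjacent pair $w_Bw_C$ with $B\in X$ and $C\notin X$. Eq. 11 and induction on length now give $F=P$.

Let $Z_A\ge1$ be the total weight of finite trees from $A$. Choose a context with $\phi_A(l,r)>0$. Substituting trees for the leaf $w_A$ shows that $\phi_A(l,r)Z_A\le\sum_uP(lur)\le1$, so $Z_A$ is finite. Also $Z_S=1$.

The probabilities $W(A\to BC)Z_BZ_C/Z_A$ and $W(A\to w)/Z_A$ therefore define a PCFG with sentence distribution $P$. It has the same pivots and the same functions $\phi_A$, so it belongs to $\mathcal C$. Its set of left states is $X$.

If two admissible sets differ at $A$, then $w_A$ is always a left child in one grammar and always a right child in the other. The smallest admissible set consists of the states reachable from initial states. The largest consists of the states that cannot reach a final state. These sets coincide exactly under the stated condition. □

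### 7.2 An Algorithm for Recovering the Sides

Let $X_0$ be the smallest admissible set, and let $G_0$ be its grammar. If $G$ is identifiable, then $G_0=G$. Define

$$\mathrm{gap}(B,C)=\min_{y\ge0}\|c(w_Bw_C)-\Omega y\|.$$

We say that $\rho$ has *margin* $\gamma$ if every state of $X_0$ can be reached from some state $B$ with $a(w_B)\ge\gamma$, along pairs whose gaps are at least $\gamma$.

Every grammar in $\mathcal C$ admits features with $\sigma,\gamma>0$. The functions $\phi_A$ and $P(\cdot\,w_Bw_C\,\cdot)$ span a space of dimension at most $m+m^2$. Restriction to some set of at most that many contexts is injective on this space, and it suffices for $\rho$ to report those contexts exactly.

Modify figure 1 as follows:

- In step 1, let $U$ consist of the frequent words only.
- In step 3, draw an arc from $B$ to $C$ if $\min_{y\ge0}\|\hat\Omega y-\hat c(v_Bv_C)\|>T\zeta$. Declare left exactly the states reachable from $\{B:\hat a(v_B)>2\zeta\}$.

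**Theorem 3.** *Suppose that a sided grammar satisfies assumption 1 with one-word pivots, and assumption 2, and that $\rho$ has margin $\gamma$. Replace $1/\beta$ by $1/\gamma$ in Eq. 3. Then the modified algorithm has the guarantees of theorem 1, with $G_0$ as the target.*

*Proof:* The values of $\ell$, $\alpha$ and $\Omega$ depend only on $P$ and the pivots. We may therefore take the sample to come from $G_0$. Words have $\kappa=0$, so lemma 3 applies on the event in Eq. 4. The rest of the proof of theorem 1 uses assumption 3 only to find the sides, so it suffices to check the new step 3.

A right state has $\hat a(v_B)\le2\zeta$, and by Eq. 7 no arc is drawn from a left state to a right state. Hence every state declared left is in $X_0$.

Conversely, if $a(w_B)\ge\gamma$, then $a(v_B)\ge(x_B/q_B)\,a(w_B)\ge T^{-3}$, so $\hat a(v_B)>2\zeta$.

Now suppose that no arc is drawn from $B$ to $C$, and let $y$ be the minimizer in that test. Then $\|y\|=\|\hat\Omega y\|\le T$. The occurrences of $v_Bv_C$ with neither part wrong have count vector $\mu\,c(w_Bw_C)$, where $\mu=x_Bx_C/(q_Bq_C)\ge T^{-4}$. It follows that

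$$\|\Omega y-\mu\,c(w_Bw_C)\|\le T\zeta+T\zeta+\eta+2\zeta\le3T\zeta.$$

Thus $\mathrm{gap}(B,C)\le3T^5\zeta<\gamma$. Every pair with gap at least $\gamma$ therefore receives an arc, and all of $X_0$ is reached. □

## 8 Learning without Pivots

Suppose now that the forced strings span the state space, without singling out individual states.

**Assumption 1′.** *Each state appears in a tree with probability at least $\alpha$. There are forced strings $u_1,\dots,u_m$, each left or right and each of length at most $\ell/\alpha$, such that the matrix $(N_AI_A(u_j))_{A,j}$ has smallest singular value at least $\alpha$.*

A grammar with real weights assigns to a bracketed sentence the sum of the weights of all its labelings.

**Theorem 4.** *Suppose that a sided grammar satisfies assumptions 1′, 2 and 3, and that $T$ satisfies Eq. 3. From $T^{O(1)}/\delta$ sentences one can compute, in polynomial time, a grammar with $m$ states and possibly negative weights. With probability at least $1-\delta$, its weights on bracketed sentences are within $\epsilon$ of the true probabilities in $\ell_1$ norm.*

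*Proof:* Run steps 0 and 1 with $\eta=T^{-k}$, for a sufficiently large absolute constant $k$. By lemma 4 we may assume Eq. 4. Write $\approx$ for equality up to $T^{O(1)}\eta$, where the exponent does not depend on $k$. Each frequent string has $\|c(u)\|\ge1/T$, so $|U|\le T^3$. All dimensions are thus polynomial in $T$, and the choice of norm is immaterial.

Let $U_{\mathcal L}=\{u\in U:\hat b(u)\le\eta\}$, and let $H_{\mathcal L}$ have columns $\hat c(u)$ for $u\in U_{\mathcal L}$. Write $D=\mathrm{diag}(N_A)$ and $I_{\mathcal L}=(I_A(u))_{A\in\mathcal L,\,u\in U_{\mathcal L}}$. Eq. 1 and lemma 2 give

$$H_{\mathcal L}\approx\Omega_{\mathcal L}D_{\mathcal L}I_{\mathcal L},$$

where subscripts restrict to left states.

The matrix in assumption 1′ is block diagonal, and by lemma 2 its left strings belong to $U_{\mathcal L}$. The right side above therefore has exactly $|\mathcal L|$ nonzero singular values, each at least $\alpha\sigma/\sqrt d\ge T^{-3}$. By Weyl's inequality, exactly $|\mathcal L|$ singular values of $H_{\mathcal L}$ exceed $T^{-3}/2$. Let $V_{\mathcal L}$ hold the corresponding right singular vectors.

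The matrix $X_{\mathcal L}=I_{\mathcal L}V_{\mathcal L}$ is square. Since $H_{\mathcal L}V_{\mathcal L}\approx\Omega_{\mathcal L}D_{\mathcal L}X_{\mathcal L}$, both $X_{\mathcal L}$ and its inverse have norm $T^{O(1)}$.

Repeat the construction for $\mathcal R$, using $\hat a$. Put $X=\mathrm{diag}(X_{\mathcal L},X_{\mathcal R})$. The observable matrix $\Theta=(H_{\mathcal L}V_{\mathcal L},H_{\mathcal R}V_{\mathcal R})$ satisfies $\Theta\approx\Omega DX$. It has full column rank, and its pseudoinverse $\Theta^+$ has norm $T^{O(1)}$.

For a left index $i$ and a right index $j$, output

$$W(\cdot\to w)=\Theta^+\hat c(w),\qquad W(\cdot\to ij)=\Theta^+\sum_{u,v}(V_{\mathcal L})_{ui}(V_{\mathcal R})_{vj}\,\hat c(uv),$$

$$W(S\to ij)=\sum_{u,v}(V_{\mathcal L})_{ui}(V_{\mathcal R})_{vj}\,\hat P(uv).$$

For $u\in U_{\mathcal L}$ and $v\in U_{\mathcal R}$, lemmas 1 and 2 give, as in Eq. 6,

$$\hat c(uv)\approx\sum_{A,B,C}N_A\,t(A\to BC)I_B(u)I_C(v)\,\omega_A,\qquad\hat P(uv)\approx\sum_{B,C}t(S\to BC)I_B(u)I_C(v).$$

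Also $\hat c(w)\approx\Omega D\,q(\cdot\to w)$. Hence $W$ approximates the true parameters written in the basis $X$.

A block-diagonal change of basis cancels along every edge of a tree, so it preserves the weight of each bracketed sentence. Undoing it turns $W$ into $p+\Delta$, where $p$ denotes the true parameters. For large enough $k$, the entries of $|\Delta|$ sum to at most $\theta=T^{-4}$ at each symbol.

For each labeled tree, with products taken over its rules,

$$\Big|\prod(p+\Delta)-\prod p\Big|\le\prod(p+|\Delta|)-\prod p.$$

Apply the last claim of lemma 5 to $\tilde p=p+|\Delta|$, with all $x_A=1$. The right side sums over trees to at most $10\theta T\le\epsilon$. □

## 9 Conclusion

In a sided grammar, a left phrase followed by a right phrase supplies the statistics for which L-PCFG estimators have used a treebank. Given pivots, distinguishable contexts and occurrence at sentence edges, this yields polynomial-time recovery of the grammar and its tree distribution from raw text. The exponents in our bounds are large and have not been optimized, and we have not evaluated the algorithm on corpora.
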